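\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}[section]

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\bar q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Sharp Linear Rates for Monotone and Non-monotone\\ Accelerated Proximal Gradient Methods with Long Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Peypouquet showed that FISTA and Monotone FISTA, supplemented with a correction term, converge on strongly convex composite problems at the rate $\cO(k^{-2}(1+\rho)^{-k})$ with $\rho\sim\frac{\mu}{3L}$, although they do not use $\mu$. We show that the correction term allows much more. For the non-monotone method, a suitable correction gives the rate $\cO(k^{-3}(1-\mu s)^k)$ for any step size $s<2/L$, when $\mu/L$ is small. Both the linear factor and the power of $k$ are exact. The constant $\frac13$ can thus be replaced by any number below $2$, and no choice of the parameters attains $2$. For the monotone method, we at least double $\rho$ without changing the algorithm. If a rejected step is shortened instead of discarded, any constant below $\frac32$ is reached, and this is optimal in our range of step sizes. Both $2$ and $\frac32$ exceed the ceiling $\frac43$ that applies to FISTA with any fixed step size. In the convex setting, we prove that the iterates of the monotone method converge weakly, which had been left open.
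\end{abstract}

\section{Introduction}
We are concerned with the composite problem
\begin{equation}\label{Prob}
\min_{x\in H} F(x)=f(x)+g(x)
\end{equation}
on a real Hilbert space $H$. The function $f:H\to\R$ is convex with $L$-Lipschitz gradient, and $g:H\to\R\cup\{\infty\}$ is proper, closed and convex. A minimizer $x^*$ is supposed to exist, and $F^*$ stands for the optimal value.

The standard accelerated methods for \eqref{Prob} are FISTA \cite{BT}, which goes back to Nesterov \cite{Nes}, and its monotone version M-FISTA \cite{BTm}. They are built on the sequence given by $t_0=1$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, and both are instances of the scheme
\begin{equation}\label{Scheme}
\left\{
\begin{aligned}
z_k&=\prox_{sg}\big(x_k-s\nabla f(x_k)\big),\\
y_{k+1}&=y_k+\theta_k(z_k-y_k),\\
x_{k+1}&=y_{k+1}+\frac{t_k-1}{t_{k+1}}(y_{k+1}-y_k)+\frac{t_k}{t_{k+1}}(z_k-y_{k+1})+\frac{(\gamma-1)t_k}{t_{k+1}}(z_k-x_k),
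\end{aligned}
\right.
\end{equation}
where $s,\gamma>0$, $x_0\in H$ and $y_0\in\dom g$. We consider two rules for $\theta_k$. The first one accepts every step:
\begin{equation}\label{G}\tag{G-APM}
\theta_k=1.
\end{equation}
The second one depends on an integer $m\ge1$, and makes $F(y_k)$ nonincreasing:
\begin{equation}\label{M}\tag{M$_m$-APM}
\theta_k=\max\Big\{\theta\in\big\{0,\tfrac1m,\tfrac2m,\dots,1\big\}:\ F\big(y_k+\theta(z_k-y_k)\big)\le F(y_k)\Big\}.
\end{equation}
The method \eqref{G} and the case $m=1$ of \eqref{M}, called M-APM, are those of Wang and Peypouquet \cite{WP}. For $\gamma=1$ they are FISTA and M-FISTA. The last term in \eqref{Scheme} is a correction inspired by the Optimized Gradient Method \cite{KF}. For $m\ge2$, bisection finds $\theta_k$ with at most $\lceil\log_2m\rceil$ additional values of $F$, which are needed only if $F(z_k)>F(y_k)$. Line searches have been combined with monotone variants of FISTA before, see \cite{ZHP}.

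Suppose that $f$ is $\mu$-strongly convex. Although $\mu$ does not appear in \eqref{Scheme}, one has
\[
F(y_k)-F^*=\cO\big(k^{-2}(1+\rho)^{-k}\big),\qquad\text{with }\rho\sim R\,\frac{\mu}{L}\text{ as }\frac\mu L\to0.
\]
We call $R$ the \emph{rate constant}. The value $R=\frac1{16}$ was obtained in \cite{LSY} for FISTA and in \cite{FS} for M-FISTA. For FISTA, $R=\frac14$ is due to \cite{BCL}, and the recent framework of \cite{ZY} gives the same value when $g=0$. The main result of \cite{WP} is $R=\frac13$, for both M-APM and \eqref{G}, with $s=1/L$ and $\gamma=\frac23$. To our knowledge, it is the best published constant for methods of the form \eqref{Scheme}. Constant momentum is studied in \cite{LW}. Adaptive restarts, as in \cite{FQ}, estimate $\mu$ along the way and give rates governed by $\sqrt{\mu/L}$. Those algorithms are of a different kind, and our comparisons do not concern them.

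In \cite{WP}, the step size is at most $1/L$. We show that the main benefit of taking $\gamma<1$ is that steps up to $(2-\gamma)/L$ can be fully converted into linear convergence. That relaxed forms of FISTA keep the rate $\cO(1/k^2)$ for steps below $2/L$ is known from Yamagishi and Yamada \cite{YY}. Our results, which are compared with earlier ones in Table \ref{Tab}, are the following.

\begin{itemize}
\item For \eqref{M} with $\gamma<1$ and $s<(2-\gamma)/L$, every rate constant below $\min\{1,(2-\frac1m)\gamma\}Ls$ is valid, and none above $\min\{1,2\gamma\}Ls$ is. The two bounds coincide for $\gamma\ge\frac m{2m-1}$, and they give any $R<\frac32$ if $m$ is large. For M-APM itself, we obtain an explicit bound with the factor $1-\gamma\mu s$.

\item For \eqref{G} in the same range, and for small $\mu/L$, the exact order of convergence is $k^{-3}(1-\mu s)^k$. This gives any $R<2$, and we prove that $2$ is the supremum over all $s,\gamma>0$. For FISTA, no step size gives more than $\frac43$.

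\item In the convex setting, the iterates of both methods converge weakly to a minimizer. For M-APM, only subsequential convergence was obtained in \cite{WP}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Rate constants for methods of the form \eqref{Scheme}. An arrow indicates a value that can be approached arbitrarily closely.}\label{Tab}
\smallskip
\begin{tabular}{@{}llllll@{}}
\toprule
Method & Monotone & $\gamma$ & $Ls$ & $R$ & Reference\\
\midrule
FISTA & no & $1$ & $1/2$ & $1/4$ & \cite{BCL,ZY}\\
M-FISTA & yes & $1$ & $1/2$ & $1/16$ & \cite{FS}\\
\eqref{G} & no & $2/3$ & $1$ & $1/3$ & \cite{WP}\\
M-APM & yes & $2/3$ & $1$ & $1/3$ & \cite{WP}\\
\midrule
M-APM & yes & $\le1$ & $1$ & $\gamma$ & Theorem \ref{T:explicit}\\
\eqref{M}, $m=3$ & yes & $3/5$ & $\uparrow7/5$ & $\uparrow7/5$ & Corollary \ref{C:mono}\\
\eqref{M}, $m$ large & yes & $\downarrow1/2$ & $\uparrow3/2$ & $\uparrow3/2$ & Corollary \ref{C:mono}\\
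\eqref{G} & no & $\downarrow0$ & $\uparrow2$ & $\uparrow2$ & Corollary \ref{C:two}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{S:energy} contains the two energy estimates on which everything rests. Convex problems are treated in Section \ref{S:convex}, and the monotone method for strongly convex problems in Section \ref{S:sc}. Section \ref{S:ext} is devoted to \eqref{G}, and Section \ref{S:concl} states what remains open.

\section{Energy estimations}\label{S:energy}

\subsection{Preliminaries}
\begin{hypothesis}\label{H:F}
The function $f$ is $L$-smooth and $\mu$-strongly convex, with $L>0$ and $0\le\mu\le L$. The function $g$ is proper, closed and convex, $F=f+g$ has a minimizer $x^*$, and $\mu s<1$.
\end{hypothesis}

Set $\beta_k=t_k/t_{k+1}\in(\frac12,1)$. From $t_{k+1}(t_{k+1}-1)=t_k^2$ we get
\[
\frac12\le t_{k+1}-t_k\le1,\qquad \frac{k+2}2\le t_k\le k+1,\qquad 1-\frac1{t_{k+1}}=\beta_k^2,\qquad 1-\beta_k=\frac1{t_k+t_{k+1}}.
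\]
As in \cite{WP}, let $\xi_k=t_kx_k-(t_k-1)y_k$. Under either rule for $\theta_k$, we have
\begin{equation}\label{E:xi}
\xi_0=x_0,\qquad \xi_{k+1}=\xi_k-\gamma t_k(x_k-z_k),\qquad F(y_{k+1})\le F(z_k).
\end{equation}

Replacing $f$ and $g$ by $s(f(x^*+\cdot)-F^*)$ and $sg(x^*+\cdot)$, we may assume that
\[
s=1,\qquad x^*=0,\qquad F^*=0.
\]
The new $f$ is $q$-strongly convex and $\ell$-smooth, where $q=\mu s$ and $\ell=Ls$. We write $\bq=1-q$. This normalization is used in the present section, in Lemma \ref{L:segment} and in the proofs. The other results are stated in the original variables. The function
\[
\Phi=F-\frac q2\|\cdot\|^2
\]
is convex and nonnegative, and $\Phi(0)=0$. Define
\[
c_k=\Big(1-\frac1{t_k}\Big)y_k,\qquad v_k=\frac{\xi_k}{t_k},\qquad v_k^+=\frac{\xi_{k+1}}{t_k},\qquad G_k=x_k-z_k,\qquad p_k=G_k-qx_k.
\]
We omit the index $k$ when a single iteration is considered. An iteration then reads
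\begin{equation}\label{E:step}
x=c+v,\qquad z=\bq x-p,\qquad v^+=v-\gamma G,\qquad (c_{k+1},v_{k+1})=(\beta^2y_{k+1},\beta v^+).
\end{equation}

The usual descent inequality has an error term in $\|G\|^2$. In the next lemma it is replaced by a term in $\|p\|^2$, which vanishes for $f=\frac q2\|\cdot\|^2$ and $g=0$. This is what keeps the analysis tight for long steps. For $\ell=1$, the lemma is essentially the classical proximal gradient inequality.

\begin{lemma}\label{L:key}
Let Hypothesis \ref{H:F} hold, and set $\lambda=\frac{2-\ell-q}{2\bq}$. Then,
\begin{equation}\label{E:key}
\Phi(z)\le\bq\,\Phi(c)+\bq\ip pv-\lambda\|p\|^2.
\end{equation}
If $\lambda\ge0$, we also have $\ip px\ge\Phi(z)\ge0$.
\end{lemma}

\begin{proof}
The function $h=f-\frac q2\|\cdot\|^2$ is convex and $(\ell-q)$-smooth. Let $u=\nabla h(x)$. Since $z=\bq(x-p/\bq)+q\cdot0$, we have
\begin{align*}
h(z)&\le qh(0)+\bq h(x-p/\bq)\le qh(0)+\bq h(x)-\ip up+\frac{\ell-q}{2\bq}\|p\|^2\\
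&\le qh(0)+\bq h(c)+\ip u{\bq v-p}+\frac{\ell-q}{2\bq}\|p\|^2.
\end{align*}
Moreover, $p-u=x-\nabla f(x)-z\in\partial g(z)$ and $z-\bq c=\bq v-p$, so that
\[
g(z)\le qg(0)+\bq g(c)+\ip{p-u}{\bq v-p}.
\]
The sum of these inequalities is \eqref{E:key}. The argument applies to any decomposition $x=c+v$. Taking $c=0$ gives the last assertion.
\end{proof}

\subsection{Energy decrease}
Our first energy is that of \cite{WP}, with a different weight on the distance term:
\[
E_k=t_k(t_k-1)F(y_k)+\frac{\bq}{2\gamma}\|\xi_k\|^2.
\]
We study it through the function $W(c,v)=F(c)+\frac{\bq}{2\gamma}\|v\|^2$.

\begin{proposition}\label{P:W}
Let Hypothesis \ref{H:F} hold. Suppose that $\ell\le1+(1-\gamma)\bq^2$, and that $q=0$ or $\gamma\le1$. Under either rule for $\theta_k$, we have
\[
W(z,v^+)\le(1-\gamma q)W(c,v)\qquad\text{and}\qquad E_{k+1}\le(1-\gamma q)E_k.
\]
\end{proposition}

\begin{proof}
Note that $q\|z\|^2+\bq\|G\|^2=q\bq\|x\|^2+\|p\|^2$ and $\|x\|^2-2\ip xv=\|c\|^2-\|v\|^2$. Expanding $\|v-\gamma G\|^2$, we obtain the identity
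\begin{equation}\label{E:id1}
\frac q2\|z\|^2+\frac{\bq}{2\gamma}\|v^+\|^2
=\bq\Big[\frac q2\|c\|^2+\frac{1-\gamma q}{2\gamma}\|v\|^2\Big]-\bq\ip pv+\frac12\|p\|^2-\frac{\bq(1-\gamma)}2\|G\|^2.
\end{equation}
We add \eqref{E:key}, and use $\frac12-\lambda=\frac{\ell-1}{2\bq}\le\frac{\bq(1-\gamma)}2$, to get
\[
W(z,v^+)\le\bq F(c)+(1-\gamma q)\frac{\bq}{2\gamma}\|v\|^2+\frac{\bq(1-\gamma)}2\big(\|p\|^2-\|G\|^2\big).
\]
If $q=0$, the last term vanishes. If $\gamma\le1$, then $\lambda\ge0$, so $\ip px\ge0$ and $\|G\|\ge\|p\|$. In both cases $\bq\le1-\gamma q$, and the first inequality follows. For the second one, $E_{k+1}\le t_k^2W(z,v^+)$ by \eqref{E:xi}, while $t_k^2W(c,v)\le E_k$ because $F(c_k)\le(1-1/t_k)F(y_k)$.
\end{proof}

\subsection{An energy with a cross term}
In Proposition \ref{P:W}, the function value contracts by $1-q$, but the kinetic term only by $1-\gamma q$. As is customary for damped oscillators, we balance them with a cross term. For $q\in(0,1)$ and $\gamma>0$, set
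\[
\kappa=\frac{(1-\gamma)q}{2\gamma},\qquad \omega=1-\frac\kappa{\bq},\qquad \sigma=\frac{\gamma\kappa^2}{q\bq}=\frac{(1-\gamma)^2q}{4\gamma\bq},
\]
and
\[
Q(c,v)=\frac q2\|c\|^2-\kappa\ip cv+\frac{\bq}{2\gamma}\|v\|^2,\qquad V(c,v)=\omega\Phi(c)+Q(c,v).
\]
Minimizing $Q$ in each variable separately, we find
\begin{equation}\label{E:Qlow}
Q(c,v)\ge(1-\sigma)\frac q2\|c\|^2\qquad\text{and}\qquad Q(c,v)\ge(1-\sigma)\frac{\bq}{2\gamma}\|v\|^2.
\end{equation}
By \eqref{E:step}, we have $\bq G=qz+p$ and
\begin{equation}\label{E:id2}
\ip z{v^+}=\bq\ip xv-\ip pv-\gamma\ip zG.
\end{equation}
Subtract $\kappa$ times \eqref{E:id2} from \eqref{E:id1}. The terms containing $G$ add up to $-\frac{1-\gamma}2\ip G{\bq G-qz}=-\frac{1-\gamma}2\ip Gp$. Since $\frac{1-\gamma q}{2\gamma}-\kappa=\frac{\bq}{2\gamma}$, we arrive at
\begin{equation}\label{E:Qstep}
Q(z,v^+)=\bq\,Q(c,v)-\omega\bq\ip pv+\frac\gamma2\|p\|^2-\gamma\kappa\ip px.
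\end{equation}

\begin{hypothesis}\label{H:par}
We have $0<\gamma<1$, $1\le Ls<2-\gamma$ and $0<\mu s\le\gamma\eta/4$, where $\eta=2-\gamma-Ls$. We write $\varepsilon=\mu s/(7\gamma)$.
\end{hypothesis}

\begin{remark}
The condition $Ls\ge1$ is not a restriction, since $L$ can be replaced by $\max\{L,1/s\}$. Likewise, if $\mu$ is too large for one of our results, that result applies with $\mu$ lowered to the largest admissible value. Neither change affects the algorithms.
\end{remark}

\begin{proposition}\label{P:V}
Let Hypotheses \ref{H:F} and \ref{H:par} hold. Then, at each iteration,
\begin{equation}\label{E:Vstep}
V(z,v^+)\le\bq\,V(c,v)-\frac\eta4\|p\|^2-\gamma\kappa\,\Phi(z).
\end{equation}
Moreover, for all $y\in\dom g$, $w\in H$ and $\beta\in(0,1]$,
\begin{equation}\label{E:scale}
V(y,w)\ge\tfrac{13}{15}F(y)\qquad\text{and}\qquad V(\beta^2y,\beta w)\le\beta^{2-\varepsilon}V(y,w).
\end{equation}
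\end{proposition}

\begin{proof}
Since $\eta\le1-\gamma$, we have $q\le\frac1{16}$ and $\kappa\le\frac\eta8$. Hence $0\le1-\omega\le\frac{2\eta}{15}$ and $\sigma\le\frac{4q}{15\gamma}\le\frac1{15}$. Also, $2\lambda=(\gamma+\eta-q)/\bq$ lies in $[\gamma+\frac34\eta,1]$, so that
\[
2\omega\lambda\ge2\lambda-(1-\omega)\ge\gamma+\frac\eta2.
\]
Adding $\omega$ times \eqref{E:key} to \eqref{E:Qstep}, and using $\ip px\ge\Phi(z)$, we obtain \eqref{E:Vstep}.

The first inequality in \eqref{E:scale} follows from \eqref{E:Qlow} and the bounds on $\omega$ and $\sigma$. For the second one, convexity gives $\beta^{-2}V(\beta^2y,\beta w)\le\omega\Phi(y)+Q(\beta y,w)$. By \eqref{E:Qlow},
\begin{align*}
Q(\beta y,w)-Q(y,w)&=(1-\beta)\Big[\kappa\ip yw-\frac{q(1+\beta)}2\|y\|^2\Big]\\
&\le\frac{1-\beta}{1+\beta}\,\frac{\kappa^2}{2q}\|w\|^2\le\frac{1-\beta}{1+\beta}\,\frac\sigma{1-\sigma}\,Q(y,w).
\end{align*}
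Finally, $\frac{1-\beta}{1+\beta}\le\frac12\ln\frac1\beta$ and $\frac\sigma{2(1-\sigma)}\le\varepsilon$. Therefore $Q(\beta y,w)\le\beta^{-\varepsilon}Q(y,w)$.
\end{proof}

The factors $\beta_k^{-\varepsilon}$ accumulate slowly. Indeed, $\varepsilon\le1$ and $t_k\le(1+qk)/q$, whence
\begin{equation}\label{E:teps}
\prod_{j<k}\beta_j^{-\varepsilon}=t_k^\varepsilon\le q^{-q/(7\gamma)}(1+qk)\le e^{1/\gamma}(1+qk).
\end{equation}

\section{Convergence analysis I: the convex case}\label{S:convex}
We compare the energies attached to two minimizers, as Jang and Ryu \cite{JR} and Bo\c{t}, Fadili and Nguyen \cite{BFN} did for non-monotone methods. The additional observation is that rejected steps do not obstruct this argument.

\begin{theorem}\label{T:convex}
Let Hypothesis \ref{H:F} hold with $\mu=0$, and let $\gamma+Ls\le2$. The iterates of \eqref{M} and of \eqref{G} satisfy
\[
F(y_k)-F^*\le\frac{\|x_0-x^*\|^2}{2\gamma s\,t_k(t_k-1)},\qquad k\ge1.
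\]
Moreover, $(x_k)$, $(y_k)$ and $(z_k)$ converge weakly to the same minimizer of $F$.
\end{theorem}

\begin{proof}
We use the original variables. By Proposition \ref{P:W}, the sequence
\[
E_k(x^*)=s\,t_k(t_k-1)\big(F(y_k)-F^*\big)+\frac1{2\gamma}\|\xi_k-x^*\|^2
\]
is nonincreasing for every minimizer $x^*$. This gives the rate, and shows that $\xi_k$ and $\zeta_k:=\xi_k+(\xi_{k+1}-\xi_k)/\gamma$ are bounded. With $a_k=\theta_k/t_k\in[0,1]$, we have
\[
x_k-y_k=\frac{\xi_k-y_k}{t_k},\qquad z_k-y_k=\frac{\zeta_k-y_k}{t_k},\qquad y_{k+1}=(1-a_k)y_k+a_k\zeta_k.
\]
Hence $(y_k)$ is bounded, $x_k-y_k\to0$ and $z_k-y_k\to0$.

Let $y'$ and $y''$ be weak subsequential limits of $(y_k)$. They are minimizers, by weak lower-semicontinuity. Since $E_k(y')-E_k(y'')$ converges, so does $\ip{\xi_k}{y'-y''}$. Therefore $b_k:=\ip{\zeta_k}{y'-y''}$ has a limit $b$. The bounded sequence $h_k=\ip{y_k}{y'-y''}$ satisfies $h_{k+1}=(1-a_k)h_k+a_kb_k$. If $\sum a_k<\infty$, its increments are summable. If $\sum a_k=\infty$, then $h_k\to b$, because
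\[
|h_k-b|\le|h_n-b|\prod_{j=n}^{k-1}(1-a_j)+\sup_{j\ge n}|b_j-b|,\qquad k>n.
\]
In both cases $(h_k)$ converges. Thus $\ip{y'}{y'-y''}=\ip{y''}{y'-y''}$, that is, $y'=y''$.
\end{proof}

\section{Convergence analysis II: the strongly convex case}\label{S:sc}
We begin with an explicit bound, which is valid for every $m\ge1$.

\begin{theorem}\label{T:explicit}
Let Hypothesis \ref{H:F} hold, and suppose that $0<\gamma\le1$ and $Ls\le1+(1-\gamma)(1-\mu s)^2$. The iterates of \eqref{M} and of \eqref{G} satisfy
\[
F(y_k)-F^*\le\frac{\|x_0-x^*\|^2}{2\gamma s\,t_k(t_k-1)}\,(1-\gamma\mu s)^k,\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
Proposition \ref{P:W} gives $E_k\le(1-\gamma q)^kE_0$, and $E_0\le\|x_0\|^2/(2\gamma)$.
\end{proof}

\begin{remark}
The main theorem of \cite{WP} requires $s\le1/L$. It has the same prefactor, with $(1+\rho)^{-k+2}$ in place of $(1-\gamma\mu s)^k$, and $\rho\le\gamma\mu s/2$. For all $\gamma\le1$, Theorem \ref{T:explicit} thus at least doubles $\rho$.
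\end{remark}

To go further we need the energy $V$. The difficulty is that replacing $z_k$ by $y_{k+1}$ may increase its cross term. The next lemma provides the decrease in $F$ that compensates for this.

\begin{lemma}\label{L:segment}
Let Hypothesis \ref{H:F} hold. The iterates of \eqref{M} satisfy
\[
F(z_k)-F(y_{k+1})\ge\frac q2\Big(1-\frac1m\Big)(1-\theta_k)\|z_k-y_k\|^2.
\]
\end{lemma}

\begin{proof}
We may suppose that $\theta:=\theta_k<1$. Let $\phi(r)=F(y_k+r(z_k-y_k))$ and $b=\frac q2\|z_k-y_k\|^2$. The function $\phi(r)-br^2$ is convex and finite on $[0,1]$, so its slope over $[\theta,1]$ is at least its slope over $[0,\theta+\frac1m]$:
\[
\frac{\phi(1)-\phi(\theta)}{1-\theta}-b(1+\theta)\ge\frac{\phi(\theta+\frac1m)-\phi(0)}{\theta+\frac1m}-b\Big(\theta+\frac1m\Big).
\]
By maximality of $\theta$, we have $\phi(\theta+\frac1m)>\phi(0)$, and the result follows.
\end{proof}

We can now prove our main result on the monotone method.

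\begin{theorem}\label{T:mono}
Let Hypotheses \ref{H:F} and \ref{H:par} hold, let $m\ge1$, and let
\[
0<\chi<\min\Big\{1,\Big(2-\frac1m\Big)\gamma\Big\}.
\]
There are $q_0,C>0$, depending only on $\gamma$, $Ls$, $m$ and $\chi$, such that, if $\mu s\le q_0$, the iterates of \eqref{M} satisfy
\[
F(y_k)-F^*\le\frac{C\|x_0-x^*\|^2}{s\,k^2}\,(1-\chi\mu s)^k,\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
Since $1+(1-\gamma)\bq^2\ge2-\gamma-2q\ge\ell$, Proposition \ref{P:W} and Theorem \ref{T:explicit} apply. We may therefore assume that $\chi>\gamma$. Choose $\alpha\in(0,1)$ and $\chi_1$ such that
\[
\chi<\chi_1<\chi_2:=\gamma+\alpha(1-\gamma)<\Big(2-\frac1m\Big)\gamma.
\]
Below, $C$ denotes constants that depend only on $\gamma,\ell,m,\chi$, and $q$ is small in terms of these quantities. Define
\[
U(c,v)=(1-\alpha)W(c,v)+\alpha V(c,v)=W(c,v)-\alpha\kappa\Big(\ip cv+\frac{\Phi(c)}{\bq}\Big).
\]

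\emph{Step 1: the proximal gradient step.} From $\kappa\le Cq$ and $W=\Phi+\frac q2\|c\|^2+\frac{\bq}{2\gamma}\|v\|^2$, we get $|V-W|\le C\sqrt q\,W$. In particular, $\frac12W\le U\le2W$. Propositions \ref{P:W} and \ref{P:V} then give
\begin{equation}\label{E:U1}
U(z,v^+)\le\big(1-\chi_2q+Cq^{3/2}\big)U(c,v)-\frac{\alpha\eta}4\|p\|^2.
\end{equation}

\emph{Step 2: the monotone step.} Let $k\ge1$. Write $D=z-y_k$ and $\tau=1-\theta_k$, so that $z=y_{k+1}+\tau D$. Then,
\begin{align*}
U(y_{k+1},v^+)-U(z,v^+)&=\Big(1-\frac{\alpha\kappa}{\bq}\Big)\big(F(y_{k+1})-F(z)\big)\\
&\quad+\frac{\alpha\kappa q}{2\bq}\big(\|y_{k+1}\|^2-\|z\|^2\big)+\alpha\kappa\tau\ip D{v^+}.
\end{align*}
We have $\|y_{k+1}\|^2-\|z\|^2\le-2\tau\ip D{y_{k+1}}$ and, by \eqref{E:step}, $v^+=D+y_k/t_k+(1-\gamma)G$. The choice of $\alpha$ means that $2\alpha\kappa/q=\alpha(1-\gamma)/\gamma<1-\frac1m$. Hence there is $\delta>0$, independent of $q$, such that
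\[
\Big(1-\frac{\alpha\kappa}{\bq}\Big)\frac q2\Big(1-\frac1m\Big)-\alpha\kappa\ge\delta q
\]
for small $q$. Setting $e=y_k/t_k+(1-\gamma)(qx+p)-(q/\bq)y_{k+1}$, we deduce from Lemma \ref{L:segment} that
\[
U(y_{k+1},v^+)-U(z,v^+)\le\tau\big(-\delta q\|D\|^2+\alpha\kappa\ip De\big)\le\frac{\kappa^2}{4\delta q}\|e\|^2\le Cq\|e\|^2.
\]
Now $\|y_k\|\le3\|c\|$ because $k\ge1$, and $\|x\|\le\|c\|+\|v\|$. Moreover,
\begin{equation}\label{E:FW}
\frac q2\|y_{k+1}\|^2\le F(y_{k+1})\le W(z,v^+)\le W(c,v)\le2U(c,v).
\end{equation}
Thus $q(\|y_k\|^2+\|x\|^2+\|y_{k+1}\|^2)\le CU(c,v)$, and we obtain
\begin{equation}\label{E:U2}
U(y_{k+1},v^+)\le U(z,v^+)+Cq\|p\|^2+C\big(k^{-2}+q^2\big)U(c,v).
\end{equation}

\emph{Step 3: conclusion.} For small $q$, inequalities \eqref{E:U1} and \eqref{E:U2} yield
\[
U(y_{k+1},v^+)\le(1-\chi_1q)(1+Ck^{-2})U(c,v).
\]
By convexity, $W(\beta^2y,\beta w)\le\beta^2W(y,w)$, so the second inequality in \eqref{E:scale} also holds for $U$. In view of \eqref{E:step}, the sequence $\cU_k=t_k^2U(c_k,v_k)$ satisfies
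\[
\cU_{k+1}\le\beta_k^{-\varepsilon}(1-\chi_1q)(1+Ck^{-2})\,\cU_k,\qquad k\ge1.
\]
Both $\cU_0$ and $\cU_1$ are at most $2E_0$. Using \eqref{E:teps} and $1-\chi_1q\le(1-\chi q)e^{-(\chi_1-\chi)q}$, we find
\[
\cU_k\le C(1+qk)(1-\chi_1q)^k\|x_0\|^2\le C(1-\chi q)^k\|x_0\|^2,\qquad k\ge0.
\]
Finally, \eqref{E:FW} holds for all $k\ge0$, and gives $t_k^2F(y_{k+1})\le2\,\cU_k$.
\end{proof}

\begin{corollary}\label{C:mono}
Let Hypothesis \ref{H:F} hold with $\mu>0$. Let $m\ge2$ and $1\le R<\frac{3m-2}{2m-1}$, and choose
\[
\gamma=\frac m{2m-1}\qquad\text{and}\qquad R<Ls<\frac{3m-2}{2m-1}.
\]
If $\mu/L$ is sufficiently small, the iterates of \eqref{M} satisfy, with $C$ depending only on $m$, $R$ and $Ls$,
\[
F(y_k)-F^*\le\frac{CL\|x_0-x^*\|^2}{k^2}\Big(1-\frac{R\mu}L\Big)^k,\qquad k\ge1.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{T:mono} with $\chi=R/(Ls)$.
\end{proof}

The following lower bound holds for every $m$.

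\begin{proposition}\label{P:lowM}
Let $H=\R^2$, $f=\frac\mu2\|\cdot\|^2$, $g=0$, $0<\mu s<1$ and $0<\gamma\le1$. Suppose that, for some $C,r>0$, the iterates of \eqref{M} satisfy $F(y_k)\le Cr^k\|x_0\|^2$ for all $x_0,y_0\in H$ and $k\ge1$. Then,
\[
r\ge\max\big\{(1-\gamma\mu s)^2,\ 1-\mu s\big\}.
\]
\end{proposition}

\begin{proof}
Here $z_k=\bq x_k$, and \eqref{E:xi} becomes
\begin{equation}\label{E:xiq}
\xi_{k+1}=\xi_k-\gamma qt_kx_k=(1-\gamma q)\xi_k-\gamma q(t_k-1)y_k.
\end{equation}
First, we work on a line through the origin. Fix $N\ge1$, and take $x_0=1$ and $y_0=\delta:=\bq(1-\gamma q)^N/(2t_N)$. Suppose that $y_0=\dots=y_k=\delta$, with $k<N$. Induction in \eqref{E:xiq} gives $\xi_k\ge(1-\gamma q)^k-(t_k-1)\delta$. Hence $t_kx_k\ge(1-\gamma q)^k$ and $z_k\ge2\delta$, so that $\theta_k=0$. It follows that $y_N=\delta$. Since $N$ is arbitrary, $r\ge(1-\gamma q)^2$.

Next, take $y_0=(1,0)$ and $x_0=(1,1)/\bq$. Then $z_0=(1,1)$, $y_1=y_0$ and $\xi_1=(1-\gamma q)x_0$. Let $A_k=\det(y_k,\xi_k)$, so that $A_1>0$. Whatever the value of $\theta_k$, equation \eqref{E:xiq} gives
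\[
A_{k+1}=\Big[(1-\theta_k)(1-\gamma q)+\theta_k\bq\Big(1-\frac1{t_k}\Big)\Big]A_k\ge\bq\beta_{k-1}^2A_k,\qquad k\ge1.
\]
Therefore $A_k\ge A_1\bq^{\,k-1}/t_{k-1}^2$. On the other hand, $\|y_k\|=\cO(r^{k/2})$ by assumption. Since $1-\gamma q\le\sqrt r$, equation \eqref{E:xiq} implies $\|\xi_k\|=\cO(k^2r^{k/2})$. Thus $A_k=\cO(k^2r^k)$, which forces $r\ge\bq$.
\end{proof}

\begin{remark}
By Proposition \ref{P:lowM}, Theorem \ref{T:mono} fails for $\chi>\min\{1,2\gamma\}$. Its threshold is therefore sharp for $\gamma\ge\frac m{2m-1}$, and asymptotically sharp as $m\to\infty$ for every $\gamma$. The maximum of $\min\{1,2\gamma\}(2-\gamma)$ over $\gamma\in(0,1]$ is $\frac32$. In our range of step sizes, the supremum of the rate constants of \eqref{M} over all $m$ is thus exactly $\frac32$.
\end{remark}

\section{Extensions to non-monotone methods}\label{S:ext}
For \eqref{G}, the restriction involving $2\gamma$ disappears, and the order of convergence can be determined exactly.

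\begin{theorem}\label{T:G}
Let Hypotheses \ref{H:F} and \ref{H:par} hold. For every $k\ge1$, the iterates of \eqref{G} satisfy
\begin{equation}\label{E:G1}
F(y_k)-F^*\le\frac{3\|x_0-x^*\|^2}{5\gamma s\,t_{k-1}^{2-\varepsilon}}\,(1-\mu s)^k.
\end{equation}
Moreover, there is a constant $C$, depending only on $\gamma$ and $Ls$, such that
\begin{equation}\label{E:G2}
F(y_k)-F^*\le\frac{C\|x_0-x^*\|^2}{s\,k^2(1+\mu sk)}\,(1-\mu s)^k.
\end{equation}
\end{theorem}

\begin{proof}
Let $\cV_k=t_k^2V(c_k,v_k)$. Since $y_{k+1}=z_k$, Proposition \ref{P:V} and \eqref{E:step} give $\cV_{k+1}\le\beta_k^{-\varepsilon}\bq\,\cV_k$. Consequently,
\begin{equation}\label{E:Vk}
\cV_k\le t_k^\varepsilon\,\bq^{\,k}\,\frac{\|x_0\|^2}{2\gamma}\qquad\text{and}\qquad\tfrac{13}{15}t_k^2F(y_{k+1})\le t_k^2V(z,v^+)\le\bq\,\cV_k.
\end{equation}
This proves \eqref{E:G1}.

For \eqref{E:G2}, we add a cross term that vanishes asymptotically. Let $d_k=1-\beta_k=1/(t_k+t_{k+1})$, so that $d_k\le1/k$ and $0\le d_k-d_{k+1}\le2/k^2$. Define
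\[
\cQ_k=t_k^2\Big[Q(c_k,v_k)-\frac{\bq d_k}{2\gamma}\ip{x_k}{v_k}\Big],\qquad \widetilde\cV_k=\omega t_k^2\Phi(c_k)+\cQ_k.
\]
By \eqref{E:step}, we have $t_k^{-2}\cQ_{k+1}=Q(\beta z,v^+)-\frac{\bq d_{k+1}}{2\gamma}\ip{\beta z+v^+}{v^+}$. Put $N=\frac{\bq}{2\gamma}\|v^+\|^2-\frac q2\|z\|^2$. The definition of $Q$, and \eqref{E:id2} together with $\bq G=qz+p$, give respectively
\begin{align*}
Q(\beta z,v^+)&=\beta Q(z,v^+)+d_kN+\frac{qd_k^2}2\|z\|^2,\\
\frac{\bq}{2\gamma}\ip{z+v^+}{v^+}&=\frac{\bq^2}{2\gamma}\ip xv+N-\frac1{2\gamma}\ip p{\bq v+\gamma z}.
\end{align*}
When $d_k$ times the second identity is subtracted from the first, $N$ cancels. We obtain, for $k\ge1$,
\begin{equation}\label{E:Qk}
\frac{\cQ_{k+1}}{t_k^2}=\beta\Big[Q(z,v^+)-\frac{\bq^2d_k}{2\gamma}\ip xv\Big]+\frac{d_k}{2\gamma}\ip p{\bq v+\gamma z}+e_k,
\end{equation}
where
\[
e_k=\frac{qd_k^2}2\|z\|^2-\frac{\bq^2d_k^2}{2\gamma}\ip xv+\frac{\bq}{2\gamma}\Big[(d_k-d_{k+1})\ip{z+v^+}{v^+}+d_kd_{k+1}\ip z{v^+}\Big].
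\]
Hence $|e_k|\le Ck^{-2}M_k$, with $M_k=\|x\|^2+\|v\|^2+\|z\|^2+\|v^+\|^2$. By \eqref{E:Qlow} and \eqref{E:Vstep}, we have $M_k\le CV(c,v)/q$.

Let $k_0=\lceil K/q\rceil$. If $K\ge1$ is large enough in terms of $\gamma$ and $\ell$, then
\[
d_k\le\beta_k\gamma\kappa\qquad\text{and}\qquad|\widetilde\cV_k-\cV_k|\le\frac C{qk}\cV_k\le\frac12\cV_k,\qquad k\ge k_0.
\]
For such $k$, we combine \eqref{E:Qk} with $t_{k+1}^2\Phi(c_{k+1})\le t_k^2\Phi(z)$ and \eqref{E:Vstep}:
\[
\frac{\widetilde\cV_{k+1}-\beta\bq\,\widetilde\cV_k}{t_k^2}\le(\omega d_k-\beta\gamma\kappa)\Phi(z)-\frac{\beta\eta}4\|p\|^2+\frac{d_k}{2\gamma}\ip p{\bq v+\gamma z}+e_k\le\frac{CM_k}{k^2},
\]
where Young's inequality was used in the last step. Therefore,
\[
\widetilde\cV_{k+1}\le\beta_k\bq\Big(1+\frac C{qk^2}\Big)\widetilde\cV_k,\qquad k\ge k_0.
\]
Since $\sum_{k\ge k_0}1/(qk^2)\le2$, it follows that $\cV_k\le C(t_{k_0}/t_k)\,\bq^{\,k-k_0}\cV_{k_0}$ for $k\ge k_0$. For $k\le k_0$, inequalities \eqref{E:teps} and \eqref{E:Vk} give $\cV_k\le C\bq^{\,k}\|x_0\|^2$. In both ranges, $\cV_k\le C\bq^{\,k}\|x_0\|^2/(1+qk)$, and \eqref{E:G2} follows from \eqref{E:Vk}.
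\end{proof}

\begin{remark}
Let $\hat y_k$ be the best of the points $y_1,\dots,y_k$ produced by \eqref{G}. The values $F(\hat y_k)$ are nonincreasing and obey \eqref{E:G1} and \eqref{E:G2}, at the same cost per iteration as M-APM. For $\gamma<\frac12$, Proposition \ref{P:lowM} shows that this way of enforcing monotonicity has a strictly better worst-case rate than placing the test inside the recursion.
\end{remark}

We finish by showing that neither the order $k^{-3}(1-\mu s)^k$ nor the limit $2/L$ can be improved.

\begin{proposition}\label{P:lowG}
Consider \eqref{G} with $H=\R$, $g=0$, $x_0=1$ and arbitrary $s,\gamma>0$.
\begin{itemize}
\item[(i)] If $f(x)=\frac\mu2x^2$ and $0<\mu s<\frac{4\gamma}{(1+\gamma)^2}$, then $\limsup_{k\to\infty}k^3(1-\mu s)^{-k}F(y_k)>0$.
\item[(ii)] If $Ls>\max\{1,\frac4{2+\gamma}\}$, there are numbers $\nu<L$, arbitrarily close to $L$, such that $|y_k|\to\infty$ for $f(x)=\frac\nu2x^2$.
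\end{itemize}
\end{proposition}

\begin{proof}
(i) The assumption gives $q<1$ and $\sigma<1$, so $Q$ is positive definite by \eqref{E:Qlow}. The identities \eqref{E:Qstep} and \eqref{E:Qk} do not rely on Hypothesis \ref{H:par}, and here $p=0$. The first one gives $Q(z,v^+)=\bq\,Q(c,v)$, so $(c_k,v_k)$ never vanishes. Moreover, $\cQ_k\sim t_k^2Q(c_k,v_k)$, and the second one gives
\[
\cQ_{k+1}=\beta_k\bq\big(1+\cO(k^{-2})\big)\cQ_k.
\]
Hence $k^3\bq^{\,-k}Q(c_k,v_k)$ is bounded away from zero for $k\ge1$. Since $|c_k|\le|y_k|$ and $v_k=y_{k+1}/\bq-c_k$, we have $Q(c_k,v_k)=\cO(y_k^2+y_{k+1}^2)$, and the claim follows.

(ii) The limiting recurrence is unstable. We must rule out that the prescribed initial condition misses the unstable mode. Write $a=\nu s-1$, and fix $a_0\in(0,\ell-1)$ with $(2+\gamma)(1+a_0)>4$. We have $z_k=-ax_k$ and $t_{k+1}x_{k+1}=-a\beta_kt_kx_k+\xi_{k+1}$. By \eqref{E:xi}, the polynomials $P_k(a)=(-1)^kt_kx_k$ satisfy $P_0=1$, $P_1=b_0$ and
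\begin{equation}\label{E:P}
P_{k+1}=b_kP_k+\beta_{k-1}aP_{k-1},\qquad\text{where }b_k(a)=(\beta_k+\gamma)a+\gamma-1.
\end{equation}
Note that $b_k(a_0)\to(1+\gamma)(1+a_0)-2>0$. Hence there are $n\ge1$ and $\delta>0$ such that, for $k\ge n$ and $a$ in the complex half-plane $\Omega=\{\re a>a_0\}$,
\[
\re\frac{b_k(a)}{\sqrt a}=\Big(\beta_k+\gamma+\frac{\gamma-1}{|a|}\Big)\re\sqrt a\ge\min\Big\{\gamma,\frac{b_k(a_0)}{a_0}\Big\}\sqrt{a_0}\ge\delta.
\]
The maps $\phi_k(S)=\beta_{k-1}/(S+b_k/\sqrt a)$ therefore send $\{\re S\ge0\}$ into $\{\re S>0,\ |S|\le1/\delta\}$. So the functions $a\mapsto\phi_n\circ\dots\circ\phi_j(0)$ are holomorphic and uniformly bounded on $\Omega$.

For real $a>a_0$, the maps $\phi_k$, $k\ge n$, send $[0,1/\delta]$ into a fixed compact subset of $(0,1/\delta]$. On the latter interval, they contract the distance $|\ln S-\ln S'|$ by a factor at most $1/(1+\delta^2)$. Thus the compositions above have a limit $S(a)$ as $j\to\infty$, and every positive solution of $S_k=\phi_k(S_{k+1})$, $k\ge n$, has $S_n=S(a)$. By Vitali's theorem, $S$ extends holomorphically to $\Omega$. The function $\Psi=P_n+\sqrt a\,SP_{n-1}$ is holomorphic on $\Omega$. It is positive for large real $a$, since then all $b_k$ are positive. Its zeros are therefore isolated.

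Take a real $a\in(a_0,\ell-1)$ with $\Psi(a)\neq0$. If $P_{k-1}P_k<0$ for all $k\ge n$, then by \eqref{E:P} the numbers $S_k=-P_k/(\sqrt aP_{k-1})$ form a positive solution of $S_k=\phi_k(S_{k+1})$. This gives $\Psi(a)=0$, a contradiction. Hence $P_{k-1}P_k\ge0$ for some $k\ge n$. These two terms do not both vanish, since \eqref{E:P} can be solved backwards. All subsequent terms are then nonzero and of the same sign, and
\[
|P_{j+1}|\ge(b_j+\beta_{j-1}a)\min\{|P_j|,|P_{j-1}|\},\qquad j\ge k.
\]
As $b_j+\beta_{j-1}a\to(2+\gamma)(1+a)-3>1$, the sequence $|P_j|$ grows geometrically. So does $|y_{j+1}|=a|P_j|/t_j$.
\end{proof}

\begin{corollary}\label{C:two}
The supremum of the rate constants of \eqref{G} is $2$, and it is not attained. More precisely, fix $L>0$.
\begin{itemize}
\item[(i)] Let $\gamma\in(0,\frac12]$ and $s=2(1-\gamma)/L$. If Hypothesis \ref{H:F} holds with $0<\mu\le\gamma^2L/8$, then
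\[
F(y_k)-F^*=\cO\Big(\frac1{k^3}\Big(1-\frac{2(1-\gamma)\mu}L\Big)^k\Big).
\]
\item[(ii)] Let $s,\gamma,R>0$. Suppose that, for all sufficiently small $\mu>0$, we have $F(y_k)-F^*=\cO((1-R\mu/L)^k)$ for every problem satisfying Hypothesis \ref{H:F} and every starting point. Then $R\le Ls\le\max\{1,\frac4{2+\gamma}\}<2$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{T:G} with $\eta=\gamma$. The first two inequalities in part (ii) follow from parts (i) and (ii) of Proposition \ref{P:lowG}, respectively.
\end{proof}

\begin{remark}
For FISTA, part (ii) gives $R\le\frac43$, in agreement with the familiar stability limit $s\le\frac4{3L}$ on quadratics. The correction term thus yields a worst-case rate that FISTA cannot match with any fixed step size. By Corollary \ref{C:mono}, the same is true of the monotone method as soon as $m\ge3$.
\end{remark}

\section{Conclusions}\label{S:concl}
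The rate constant $\frac13$ of \cite{WP} can be replaced by any number below $2$ for \eqref{G}, which is optimal. It can be replaced by any number below $\frac32$ for \eqref{M}, which is optimal for $\gamma<1$ and $Ls<2-\gamma$. The price for approaching these values is a larger prefactor and a smaller admissible range of $\mu/L$. Without strong convexity, the iterates converge weakly.

Two questions remain open. For the unmodified M-APM with $\gamma<1$, we have only located the best rate constant between $\gamma Ls$ and $\min\{1,2\gamma\}Ls$, so our constants above $1$ for \eqref{M} require $m\ge2$. We have also not determined the linear rates for $2-\gamma\le Ls\le\frac4{2+\gamma}$.

\end{document}
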